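# MIRRORED OBLIQUE PROJECTIONS FOR INCONSISTENT PROBLEMS: EXACT LEAST-SQUARES SOLUTIONS WITH CONSTANT RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an inconsistent system, cyclic projections with constant relaxation in general approach a cycle that misses the least-squares solution. We show that this bias disappears when the method is run forward on the augmented system $Ax+u=b$ and backward on its mirror image $Ax-u=b$. The result holds for every finite family of closed convex sets in $\mathbb R^n$ that has a least-squares solution, and for every relaxation parameter in $(0,2)$. For linear equations of any rank, the iterates started at zero converge to the minimal norm least-squares solution. We also prove an explicit linear rate under a quadratic growth condition, which all polyhedral problems satisfy. For $m$ linear equations and inequalities, consistent or not, suitable constant parameters give a fixed reduction factor every $O(\|A\|\sqrt{1+\log m}/\sigma_0)$ sweeps. Here $\sigma_0$ is the growth constant of the least-squares function, which for equations is the smallest positive singular value.

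*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 65F10, 65F20.

*Key words and phrases.* Inconsistent convex feasibility, rank-deficient least squares, cyclic projections, row-action methods, overrelaxation.

## 1. Introduction

Image reconstruction and radiation therapy planning lead to very large systems of equations, inequalities and other convex constraints. Sequential projection methods, such as Kaczmarz's method (ART), suit these problems because each step reads one constraint and updates the unknowns in place. Measured data usually make the constraints incompatible, however. The point wanted is then a minimizer of the sum of the squared distances to them, and sequential projections in general do not find it. A survey is given in [4].

For linear equations, Censor, Eggermont and Gordon [3] proved that the limit cycle of ART approaches a weighted least-squares solution as the relaxation parameter tends to zero. For general convex sets the underrelaxed cycles need not converge [7]. Moreover, Baillon, Combettes and Cominetti [1] showed that the cycles of projections onto three or more sets are not the minimizers of any function independent of the sets.

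The known remedies give up some feature of the sequential method. Simultaneous projections [5] combine all constraints before moving. Extended Kaczmarz methods [15, 22] also need the columns of the matrix. Tail averaging of randomized projections [8] uses only rows, but converges sublinearly. Variance reduction [20] restores linear convergence in expectation by adding a correction to each randomized step. General splitting methods with auxiliary variables [6, 12, 16] also apply, and use linear coupling steps between the evaluations of the constraints.

Scolnik, Echebest and Guardarucci [17], continuing their work with Vacchino [18], take another route. They alternate an incomplete oblique projection onto the solution set of an augmented system, here written $Ax+u=b$, with the projection that resets $u$ to zero. The incomplete projection is an inner iteration, which runs until an acceptance test is met. They obtain the minimal norm least-squares solution, also when $A$ is rank deficient.

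In this paper we show that a single Kaczmarz sweep suffices as the incomplete projection, with no test, after two changes. The variable $u$ is *reflected* instead of being reset, and the order of the rows is *reversed* after each sweep. For rows $a_i^T$ of norm one, this gives the following scheme.

**Algorithm 1. (Basic Mirrored Scheme)** Start from $x=0$, $u=0$, and repeat:

- for $i=1,\dots,m$: $\quad t=\tfrac12(a_i^Tx+u_i-b_i),\quad x\leftarrow x-ta_i,\quad u_i\leftarrow u_i-t$;
- for $i=m,\dots,1$: $\quad t=\tfrac12(a_i^Tx-u_i-b_i),\quad x\leftarrow x-ta_i,\quad u_i\leftarrow u_i+t$.

This is Kaczmarz's method, unmodified, on the $2m$ equations $Ax\pm u=b$. That system is inconsistent whenever $Ax=b$ is, so the iterates still approach a cycle. We prove that at the end of each sweep this cycle passes exactly through $x=A^\dagger b$.

Our main results concern the same construction for arbitrary closed convex sets.

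1. The $x$-components of the fixed points of the double sweep are exactly the least-squares solutions. If one exists, the method converges for every choice of its constant parameters (Theorem 3.1). Thus the mirrored cycles have a variational characterization, in contrast with those studied in [1].
2. Under quadratic growth of the mirrored proximity function, the iterates converge at an explicit linear rate, without averaging or restarts (Theorem 3.2). For linear equations and inequalities, tuned constant parameters make the number of sweeps linear in the condition number $\|A\|/\sigma_0$, up to a factor $\sqrt{1+\log m}$ (Corollary 3.3).
3. A variant that changes its parameter in stages reduces the excess of the least-squares function to $O(1/k^2)$ in $k$ double sweeps. It requires only that a solution exist and that a matrix norm bound be known (Theorem 3.4).

We know of no earlier method that consists solely of cyclic projections, each involving one constraint and a constant relaxation parameter, and that converges to exact least-squares solutions. Up to the logarithm, the tuned rates have the same order as the standard bounds for conjugate gradients and accelerated gradient methods [13]. We do not improve on those bounds. The new fact in item 2 is that a stationary sequential projection method reaches them on inconsistent problems.

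Several ingredients are classical. Herman, Lent and Hurwitz [10] applied ART to one augmented system, which yields a Tikhonov regularized solution. Forward and backward sweeps were used by Björck and Elfving [2], and Strang [19] used a symmetric order to cancel the leading splitting error. Here the variable $u$ makes the cancellation exact. Acceleration by overrelaxation goes back to Young [21]. Fält and Giselsson [9] establish it for two subspaces, and locally for two intersecting manifolds. The triangular truncation estimate that we use is of the kind found in [14].

Section 2 fixes the notation and introduces the mirrored sets. Section 3 presents the algorithm and its convergence theory, and Section 4 contains the proofs. Section 5 gives examples showing the roles of the order and of the mirror.

## 2. Projections onto mirrored sets

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[x;u]$ for vertical concatenation. For a closed convex set $C$, $P_C$ is the projector onto $C$ and $N_C(y)$ is the normal cone at $y\in C$.

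For $i=1,\dots,m$, let $C_i\subset\mathbb R^{m_i}$ be nonempty, closed and convex. Let $A_i\in\mathbb R^{m_i\times n}$ satisfy $A_iA_i^T=\nu_iI$ with $\nu_i>0$. Put $A=[A_1;\dots;A_m]$ and $C=C_1\times\dots\times C_m$. The problem is
$$
\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\tfrac12\sum_{i=1}^m\operatorname{dist}^2(A_ix,C_i)=\tfrac12\|r(x)\|^2,\tag{1}
$$
where $r(x)=Ax-P_C(Ax)$. Two cases are of special interest.

- With $A_i=I$, (1) is the least-squares problem for $m$ convex sets.
- With $A_i=a_i^T\ne0$ and $C_i$ a closed interval, possibly a point or a half-line, it is the least-squares problem for linear equations and inequalities.

Positive weights are included by scaling $A_i$ and $C_i$. The function $F$ is convex, with gradient $A^Tr(x)$. We denote its infimum by $F^*$ and its set of minimizers by $X^*$.

Fix $d>0$ and let $u=[u_1;\dots;u_m]$, $u_i\in\mathbb R^{m_i}$. We use the oblique norm
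$$
\|[x;u]\|_D^2=\|x\|^2+\|u\|^2/d,
$$
with inner product $\langle\cdot,\cdot\rangle_D$ and distance $\operatorname{dist}_D$. The *mirrored sets* are
$$
\mathcal P_i^\pm=\{[x;u]:\ A_ix\pm u_i\in C_i\}.
$$
Put $p=A_ix\pm u_i$. The $D$-projection onto $\mathcal P_i^\pm$, relaxed by $\omega_i$, is
$$
x\leftarrow x-A_i^Tt,\qquad u_i\leftarrow u_i\mp d\,t,\qquad t=\frac{\omega_i}{\nu_i+d}\,(p-P_{C_i}p).\tag{2}
$$

Define $G_\pm[x;v]=Ax\pm v$. The adjoints for the $D$-inner product are $G_\pm^*s=[A^Ts;\pm ds]$. The *mirrored proximity function* is
$$
\Phi(w)=\tfrac14\operatorname{dist}^2(G_+w,C)+\tfrac14\operatorname{dist}^2(G_-w,C),
$$
and $Z$ denotes its set of minimizers. By convexity, $\Phi([x;v])\ge\Phi([x;0])=F(x)$. Hence $\inf\Phi=F^*$, the $x$-components of the points of $Z$ form $X^*$, and $X^*\times\{0\}\subset Z$.

**Lemma 2.1.** *Let $x^*\in X^*$, $r^*=r(x^*)$ and $\hat C=C+r^*$. Then $A^Tr^*=0$, $\langle r^*,q\rangle\le0$ for all $q\in\hat C$, and*
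$$
\Phi(w)-F^*=\min_{q_+,q_-\in\hat C}\ \sum_\pm\Big(\tfrac14\|G_\pm w-q_\pm\|^2-\tfrac12\langle r^*,q_\pm\rangle\Big).\tag{3}
$$
*Moreover, $Z=\{w:G_+w\in\hat C,\ G_-w\in\hat C\}$, and $\langle r^*,G_\pm w\rangle=0$ for $w\in Z$. The vector $r^*$ does not depend on $x^*$.*

*Proof.* Optimality gives $A^Tr^*=0$. Since $r^*\in N_C(Ax^*-r^*)$, we have $\langle r^*,q\rangle\le\langle r^*,Ax^*\rangle=0$ on $\hat C$.

To obtain (3), expand $\|G_\pm w-q_\pm+r^*\|^2$ and use $\langle r^*,G_+w+G_-w\rangle=0$. All terms in (3) are nonnegative, so $w\in Z$ implies $G_\pm w\in\hat C$. Conversely, if $G_\pm w\in\hat C$, the two numbers $\langle r^*,G_\pm w\rangle$ are nonpositive and have sum zero. Both vanish, and so does (3).

Finally, if $x\in X^*$, then $Ax-r^*\in C$ and $\|r^*\|=\operatorname{dist}(Ax,C)$. Thus $r(x)=r^*$. □

Let $U$ be the block upper triangular part of $AA^T$, with the diagonal blocks halved. We put
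$$
K=U+\tfrac d2I,\qquad\kappa=\|K\|/\sqrt d .
$$
Then
$$
K+K^T=AA^T+dI=G_\pm G_\pm^*.\tag{4}
$$
In particular $\|K\|\ge(\|A\|^2+d)/2$, so $\kappa\ge\|A\|$. If $d\ge2\|U\|$, then $\kappa^2\le d$.

## 3. Inconsistent case

### 3.1. Mirrored oblique projections algorithm

Given $c>0$, we use (2) with
$$
\omega_i=\frac{2(\nu_i+d)}{\nu_i+d+2c}\in(0,2).
$$
When the $\nu_i$ are equal, as for normalized rows or for $A_i=I$, there is a single relaxation parameter. It takes every value in $(0,2)$ as $c$ varies.

**Algorithm 2. Mirrored Oblique Projections (MOP)**

**Initialization:** Choose $c>0$, $d>0$ and $z^0=[x^0;u^0]$.

**Iterative step:** Given $z^k=[x^k;u^k]$,

- apply (2) for $\mathcal P_1^+,\dots,\mathcal P_m^+$, obtaining $z^{k+1/2}=[x^{k+1/2};u^{k+1/2}]$;
- apply (2) for $\mathcal P_m^-,\dots,\mathcal P_1^-$, obtaining $z^{k+1}=Tz^k$.

We denote by $t_+^k$ and $t_-^k$ the vectors whose $i$-th blocks are the values of $t$ used for $\mathcal P_i^+$ and $\mathcal P_i^-$. They need not be stored. Algorithm 1 is the case $c=d=\nu_i=1$, $C_i=\{b_i\}$.

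### 3.2. Convergence of the MOP algorithm

**Theorem 3.1.** *Let $c,d>0$ be arbitrary. The map $T$ has a fixed point if and only if $X^*\neq\emptyset$. In that case the following hold.*

*(i) $\operatorname{Fix}T=Z+[0;K^Tr^*/c]$. In particular, the $x$-components of the fixed points are exactly the solutions of (1).*

*(ii) For every $z^0$, the sequence $\{z^k\}$ converges to a fixed point. Both $\{x^k\}$ and $\{x^{k+1/2}\}$ converge to the same $x^\infty\in X^*$, and $c\,t_\pm^k\to r^*$. If every $C_i$ is a point, $x^\infty$ is the least-squares solution nearest to $x^0$.*

*(iii) The mean $\bar x=\frac1N\sum_{k=0}^{N-1}x^{k+1/2}$ satisfies*
$$
F(\bar x)-F^*\le\Big(\frac c{4N}+\frac{\kappa^2}{N^2}\Big)\operatorname{dist}_D^2(z^0,\operatorname{Fix}T).
$$

**Remark 1.** If $u^0=0$, part (i) gives
$$
\operatorname{dist}^2_D(z^0,\operatorname{Fix}T)\le\operatorname{dist}^2(x^0,X^*)+\kappa^2\|r^*\|^2/c^2 .
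$$

The next theorem concerns the iterates themselves, and holds from the first sweep on.

**Theorem 3.2.** *Let $X^*\ne\emptyset$ and $w^0=z^0-[0;K^Tr^*/c]$. Suppose that, for some $\sigma>0$,*
$$
\Phi(w)-F^*\ge\frac{\sigma^2}2\operatorname{dist}_D^2(w,Z)\tag{5}
$$
*on the closed $D$-ball of radius $2\operatorname{dist}_D(w^0,Z)$ centered at the projection of $w^0$ onto $Z$. Let $N$ be an integer with*
$$
N\ge36\Big(\frac{\kappa^2}c+\frac c{\sigma^2}\Big).\tag{6}
$$
*Then, for all $k\ge0$,*
$$
\operatorname{dist}_D^2(z^{k+N},\operatorname{Fix}T)\le\tfrac34\operatorname{dist}_D^2(z^k,\operatorname{Fix}T),
$$
*and consequently*
$$
\|x^k-x^\infty\|^2\le4\,(3/4)^{\lfloor k/N\rfloor}\operatorname{dist}_D^2(z^0,\operatorname{Fix}T).\tag{7}
$$

The choice $c=\kappa\sigma$ reduces (6) to $N\ge72\kappa/\sigma$.

**Remark 2.** If the $C_i$ are polyhedra, (5) holds on the whole space. This follows from (3) and Hoffman's theorem [11], which bounds the distance to the solution set of a solvable system of linear inequalities by a constant times the violation. Condition (5) also holds on bounded sets when $A_i=I$ and the $C_i$ are balls, none of which contains the solution $x^*$. In that case the convex function $\Phi$ has a positive definite Hessian at $[x^*;0]$.

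For linear equations and inequalities, the rate can be expressed through the original problem alone. Here $X^*\ne\emptyset$, because $R(A)-C$ is a polyhedron and hence closed. By Remark 2, applied to $w=[x;0]$, there is $\sigma_0\in(0,\|A\|]$ with
$$
F(x)-F^*\ge\frac{\sigma_0^2}2\operatorname{dist}^2(x,X^*)\qquad\text{for all }x.\tag{8}
$$
For equations, $\sigma_0$ can be taken to be the smallest positive singular value of $A$.

**Corollary 3.3.** *Let $A_i=a_i^T$, let the $C_i$ be closed intervals, and let $\sigma_0\in(0,\|A\|]$ satisfy (8). The system may be inconsistent and of any rank.*

*(i) If $d\ge2\|U\|$ and $c=\sigma_0\sqrt d/3$, then (7) holds with*
$$
N=\lceil192\sqrt d/\sigma_0\rceil .
$$
*For every ordering of the rows one may take $d=(1+\lceil\log_2m\rceil)\|A\|^2$. If $A$ has nonnegative entries, one may take $d=2\|A\|^2$.*

*(ii) For equations with rows of norm one, Algorithm 1 converges to $A^\dagger b$, and (7) holds with*
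$$
N=\big\lceil36\big(\|K\|^2+\max\{1,\sigma_0^{-2}\}\big)\big\rceil .
$$
*Here $K$ is the upper triangular part of $AA^T$, diagonal included.*

**Remark 3.** On a consistent system, the usual estimate for cyclic Kaczmarz requires of the order of $\|K\|^2\sigma_0^{-2}$ sweeps per fixed reduction of the error. Part (ii) replaces this product by a sum, with no parameter to tune and no consistency assumption. When $\sigma_0\|K\|\le1$, the bound is $O(m/\sigma_0^2)$ row steps. This is the order obtained in expectation for randomized extended Kaczmarz [22], which also takes column steps.

Without a growth condition, an accelerated rate is obtained by halving $c$ from time to time. Fix $\Lambda\ge\kappa^2$ and start from $u^0=K^Tr(x^0)/\Lambda$. *Stage* $j=0,1,\dots$ performs $2^j$ iterations of Algorithm 2 with $c=\Lambda/2^j$. At its end, $x$ is kept and $u$ is replaced by $K^T(\bar t_++\bar t_-)$, where $\bar t_\pm$ is the mean of $t_\pm^k$ over the stage. A product with $K^T$ takes one pass over the $A_i$.

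**Theorem 3.4.** *Let $X^*\ne\emptyset$ and $\Lambda\ge\kappa^2$. Let $\bar x_j$ be the mean of the points $x^{k+1/2}$ of stage $j$, and let $k_j=2^{j+1}-1$ be the total number of iterations at the end of that stage. Then*
$$
F(\bar x_j)-F^*\le\frac{10\,\Lambda\operatorname{dist}^2(x^0,X^*)}{k_j^2}.
$$

For $A_i=I$ we have $\|U\|\le m$, so $d=\Lambda=2m$ is admissible.

## 4. Proofs

### 4.1. Properties of the two sweeps

Seen from the turning point $z^{k+1/2}$, both sweeps involve the same triangular matrix, with opposite signs.

**Lemma 4.1.** *We have $z^{k+1/2}=z^k-G_+^*t_+^k$ and $z^{k+1}=z^{k+1/2}-G_-^*t_-^k$. There are $y_\pm^k\in C$ with $t_\pm^k\in N_C(y_\pm^k)$ and*
$$
Ax^{k+1/2}\pm\big(u^{k+1/2}+Kt_\pm^k\big)=y_\pm^k+c\,t_\pm^k.\tag{9}
$$

*Proof.* The first statement follows by summing (2). Consider step $i$ of either sweep, and put $y_i=P_{C_i}p$. Then $t_i\in N_{C_i}(y_i)$, and the choice of $\omega_i$ gives
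$$
p-\tfrac12(\nu_i+d)t_i=y_i+ct_i.\tag{10}
$$
Just before step $i$ of the forward sweep,
$$
x=x^{k+1/2}+\sum_{j\ge i}A_j^Tt_j,\qquad u_i=u_i^{k+1/2}+dt_i .
$$
Just before step $i$ of the backward sweep,
$$
x=x^{k+1/2}-\sum_{j>i}A_j^Tt_j,\qquad u_i=u_i^{k+1/2}.
$$
Substitute $p=A_ix\pm u_i$ in (10), and use $(Kt)_i=\frac12(\nu_i+d)t_i+\sum_{j>i}A_iA_j^Tt_j$. □

In the rest of this subsection $X^*\neq\emptyset$. Put $t^*=r^*/c$ and
$$
s_\pm^k=t_\pm^k-t^*,\qquad q_\pm^k=y_\pm^k+r^*\in\hat C,
$$
$$
w^k=[x^k;v^k]=z^k-[0;K^Tt^*],\qquad h^k=[x^{k+1/2};\eta^k]=z^{k+1/2}+[0;Kt^*].
$$
Since $A^Tt^*=0$, (4) gives $(K+K^T)t^*=dt^*$. Lemma 4.1 therefore becomes
$$
h^k=w^k-G_+^*s_+^k,\qquad w^{k+1}=h^k-G_-^*s_-^k,\tag{11}
$$
$$
G_\pm h^k=q_\pm^k+cs_\pm^k\mp Ks_\pm^k.\tag{12}
$$
In particular, $v^{k+1}-v^k=d(s_-^k-s_+^k)$.

Fix $w^*\in Z$ and define
$$
e_\pm^k=q_\pm^k-G_\pm w^*,\qquad\alpha_\pm^k=\langle t_\pm^k,e_\pm^k\rangle,\qquad\beta_\pm^k=-\langle t^*,e_\pm^k\rangle.
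$$
We have $\alpha_\pm^k\ge0$, because $t_\pm^k\in N_{\hat C}(q_\pm^k)$ and $G_\pm w^*\in\hat C$. By Lemma 2.1, $\beta_\pm^k=-\langle t^*,q_\pm^k\rangle\ge0$. Normality also gives $\langle t_\pm^j,q_\pm^k-q_\pm^j\rangle\le0$. Hence, for all $j$ and $k$,
$$
\langle s_\pm^j,e_\pm^k\rangle\le\alpha_\pm^j+\beta_\pm^k,\quad\text{with equality if }j=k.\tag{13}
$$

**Lemma 4.2.** *For every $w^*\in Z$,*
$$
\begin{aligned}
\|w^k-w^*\|_D^2-\|h^k-w^*\|_D^2&=2\big(c\|s_+^k\|^2+\alpha_+^k+\beta_+^k\big),\\
\|h^k-w^*\|_D^2-\|w^{k+1}-w^*\|_D^2&=2\big(c\|s_-^k\|^2+\alpha_-^k+\beta_-^k\big).
\end{aligned}
$$

*Proof.* By (11), the two left-hand sides equal
$$
2\langle s_\pm^k,G_\pm(h^k-w^*)\rangle\pm\|G_\pm^*s_\pm^k\|_D^2 .
$$
By (4), $\|G_\pm^*s\|_D^2=2\langle s,Ks\rangle$. After inserting (12), the terms containing $K$ cancel. The result follows from (13). □

Thus the distance to $w^*$ does not increase along $w^0,h^0,w^1,h^1,\dots$ For $N\ge1$, put
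$$
V=\|w^0-w^*\|_D^2,\qquad S=\sum_{k<N}\sum_\pm\|s_\pm^k\|^2,\qquad\Gamma=\sum_{k<N}\sum_\pm(\alpha_\pm^k+\beta_\pm^k).
$$
The total decrease is
$$
\Delta=V-\|w^N-w^*\|_D^2=2(cS+\Gamma)\le V.
$$
A bar denotes the mean over $k=0,\dots,N-1$. We also write $\bar s=\frac12(\bar s_++\bar s_-)$. By convexity,
$$
\|\bar s\|^2\le\tfrac12\big(\|\bar s_+\|^2+\|\bar s_-\|^2\big)\le\frac S{2N}\le\frac\Delta{4cN}.\tag{14}
$$
All the points $w^k$ and $h^k$ lie within $D$-distance $\sqrt V$ of $w^*$, so
$$
\|v^j-v^k\|\le2\sqrt{dV},\qquad\|\eta^j-\eta^k\|\le2\sqrt{dV}.\tag{15}
$$

The next lemma shows that a corrected mean nearly minimizes $\Phi$.

**Lemma 4.3.** *The point $\tilde h=\bar h+[0;K\bar s]$ satisfies*
$$
F(\bar x)-F^*\le\Phi(\tilde h)-F^*\le\frac{c\Delta}{4N}+\frac{\kappa^2V}{N^2}.
$$

*Proof.* The first inequality holds because $\bar x$ is the $x$-component of $\tilde h$. Put
$$
\delta=\tfrac12(\bar s_+-\bar s_-)=\frac{v^0-v^N}{2dN}.
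$$
By (15), $\|K\delta\|\le\kappa\sqrt V/N$. Averaging (12) gives
$$
G_\pm\tilde h-\bar q_\pm=c\bar s_\pm-K\delta .
$$
Take $q_\pm=\bar q_\pm\in\hat C$ in (3). Using (14), we obtain
$$
\Phi(\tilde h)-F^*\le\sum_\pm\Big(\tfrac{c^2}2\|\bar s_\pm\|^2+\tfrac12\|K\delta\|^2+\tfrac c2\bar\beta_\pm\Big)\le\frac{c(cS+\Gamma)}{2N}+\frac{\kappa^2V}{N^2}.\qquad\square
$$

When $\omega_i$ is close to $2$, the steps are almost reflections, and the iterates might oscillate far from their mean. The following lemma shows that a large oscillation forces a large decrease $\Delta$. It is the main step toward Theorem 3.2.

**Lemma 4.4.** *We have*
$$
\|h^{N-1}-\bar h\|_D^2\le\Delta+4\kappa\sqrt{\frac{V\Delta}{cN}} .
$$

*Proof.* Let $l=N-1$. For $0\le k\le l$, put
$$
g_+^k=\sum_{j=k+1}^{l}s_+^j,\qquad g_-^k=\sum_{j=k}^{l-1}s_-^j .
$$
By (11), $h^k-h^l=G_+^*g_+^k+G_-^*g_-^k$. In particular, $\eta^k-\eta^l=d(g_+^k-g_-^k)$.

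Since $\|h^k-w^*\|_D\ge\|h^l-w^*\|_D$, we have
$$
\tfrac12\|h^k-h^l\|_D^2\le\langle h^k-h^l,h^k-w^*\rangle_D .
$$
Sum over $k$ and insert (12). This gives $\frac12\sum_k\|h^k-h^l\|_D^2\le I_1+I_2$, where
$$
I_1=\sum_k\sum_\pm\langle g_\pm^k,e_\pm^k+cs_\pm^k\rangle,\qquad I_2=\sum_k\big(\langle g_-^k,Ks_-^k\rangle-\langle g_+^k,Ks_+^k\rangle\big).
$$

Expand $g_\pm^k$ in $I_1$. By (13), the term with indices $j,k$ is at most
$$
\alpha_\pm^j+\beta_\pm^k+\tfrac c2\|s_\pm^j\|^2+\tfrac c2\|s_\pm^k\|^2 .
$$
These bounds are nonnegative, so we may sum them over all $0\le j,k\le l$. Hence
$$
I_1\le N(\Gamma+cS)=N\Delta/2 .
$$

In $I_2$ the two sweeps nearly cancel. Exchanging the order of summation,
$$
\begin{aligned}
I_2&=\sum_k\langle g_-^k-g_+^k,Ks_-^k\rangle+\sum_k\langle g_+^k,K(s_-^k-s_+^k)\rangle\\
&=\frac1d\sum_{k=0}^l\langle\eta^l-\eta^k,Ks_-^k\rangle+\frac1d\sum_{j=1}^l\langle s_+^j,K(v^j-v^0)\rangle .
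\end{aligned}
$$
By (15) and the Cauchy–Schwarz inequality,
$$
I_2\le2\kappa\sqrt V\sum_k\sum_\pm\|s_\pm^k\|\le2\kappa\sqrt{2NSV}\le2\kappa\sqrt{NV\Delta/c}.
$$
The lemma follows, since $\|h^l-\bar h\|_D^2\le\frac1N\sum_k\|h^k-h^l\|_D^2$. □

### 4.2. Proof of Theorem 3.1

Suppose that $z^0=[x;u]$ is a fixed point. The equality $u^1=u^0$ forces $t_+^0=t_-^0=:t$. Then $x^1=x^0$ forces $A^Tt=0$, so $x^{1/2}=x$. Adding the two equations (9) gives
$$
Ax=y+ct,\qquad y=\tfrac12(y_+^0+y_-^0)\in C.
$$
The vector $t$ is normal to $C$ at both $y_+^0$ and $y_-^0$, and hence at their midpoint $y$. Therefore $y=P_C(Ax)$, $r(x)=ct$ and $\nabla F(x)=cA^Tt=0$. So $x\in X^*$ and $t=t^*$. It follows that $s_\pm^0=0$, and (11)–(12) give $G_\pm w^0\in\hat C$. Thus $w^0\in Z$.

Conversely, let $X^*\ne\emptyset$ and $w^0\in Z$. Lemma 4.2 with $w^*=w^0$ gives $w^1=w^0$. This proves the first assertion and (i).

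For (ii), Lemma 4.2 shows that $\{w^k\}$ is bounded and that $s_\pm^k\to0$. Hence $ct_\pm^k\to r^*$ and $h^k-w^k\to0$. By (12) and the closedness of $\hat C$, any cluster point $w^\infty$ of $\{w^k\}$ belongs to $Z$. The distances $\|w^k-w^\infty\|_D$ are then nonincreasing, so the whole sequence converges to $w^\infty$.

If the $C_i$ are points, $X^*$ is a translate of the null space of $A$. Since $x^\infty-x^0\in R(A^T)$, the point $x^\infty$ is the projection of $x^0$ onto $X^*$.

Part (iii) is Lemma 4.3, with $\Delta\le V$ and with $w^*$ the projection of $w^0$ onto $Z$. □

### 4.3. Proof of Theorem 3.2

By Theorem 3.1(i), $\operatorname{dist}_D(z^k,\operatorname{Fix}T)=\operatorname{dist}_D(w^k,Z)$. We first treat $k=0$. Let $w^*$ be the projection of $w^0$ onto $Z$. If $\Delta\ge V/4$, then $\|w^N-w^*\|_D^2\le\frac34V$, as required.

Suppose that $\Delta<V/4$, and put
$$
\lambda^2=\frac{\kappa^2}{cN},\qquad\mu^2=\frac c{\sigma^2N}.
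$$
By (6), $\lambda^2+\mu^2\le1/36$. Lemma 4.4 and (14) give
$$
\|h^{N-1}-\bar h\|_D^2\le\big(\tfrac14+2\lambda\big)V\le\tfrac7{12}V,\qquad\|\bar h-\tilde h\|_D\le\kappa\|\bar s\|\le\tfrac\lambda4\sqrt V .
$$
Since $\|\bar h-w^*\|_D\le\sqrt V$, the point $\tilde h$ lies in the ball where (5) holds. By (5) and Lemma 4.3,
$$
\operatorname{dist}_D^2(\tilde h,Z)\le\mu^2\big(\tfrac18+2\lambda^2\big)V\le\tfrac{13}{72}\mu^2V .
$$
The Cauchy–Schwarz inequality yields
$$
\tfrac14\lambda+\sqrt{\tfrac{13}{72}}\,\mu\le\tfrac16\sqrt{\tfrac1{16}+\tfrac{13}{72}}<\tfrac1{12}.
$$
Therefore
$$
\operatorname{dist}_D(w^N,Z)\le\operatorname{dist}_D(h^{N-1},Z)\le\Big(\sqrt{\tfrac7{12}}+\tfrac1{12}\Big)\sqrt V\le\frac{\sqrt3}2\sqrt V .
$$

The same argument applies with $w^k$ as the initial point. Indeed, by Lemma 4.2 the new mean $\bar h$ stays within $\operatorname{dist}_D(w^0,Z)$ of the center of the original ball, and the new $V$ is no larger than the original one. So the new $\tilde h$ again lies in that ball.

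Finally, all iterates after $w^k$ stay within $\operatorname{dist}_D(w^k,Z)$ of the projection of $w^k$ onto $Z$. Hence $\|w^k-w^\infty\|_D\le2\operatorname{dist}_D(w^k,Z)$, which gives (7). □

### 4.4. Proof of Corollary 3.3

(i) Since $d\ge2\|U\|$, we have $\|A\|^2\le\kappa^2\le d$. We show that (5) holds everywhere with $\sigma^2=\sigma_0^2/7$.

Let $w=[x;v]$, put $\rho=\sqrt{2(\Phi(w)-F^*)}$, and let $\hat x$ be the projection of $x$ onto $X^*$. By (8) and $F(x)\le\Phi(w)$, we have $\|x-\hat x\|\le\rho/\sigma_0$.

The number $a_i^T\hat x$ belongs to the interval $\hat C_i=C_i+r_i^*$. So the set $\{\tau:a_i^T\hat x\pm\tau\in\hat C_i\}$ is an interval symmetric about zero. Its point $\hat v_i$ nearest to $v_i$ satisfies
$$
|v_i-\hat v_i|=\max_\pm\operatorname{dist}(a_i^T\hat x\pm v_i,\hat C_i)\le\max_\pm\operatorname{dist}(a_i^Tx\pm v_i,\hat C_i)+|a_i^T(x-\hat x)| .
$$
By (3), $\sum_\pm\operatorname{dist}^2(G_\pm w,\hat C)\le2\rho^2$. Hence
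$$
\|v-\hat v\|\le\sqrt2\,\rho+\|A\|\rho/\sigma_0\le(1+\sqrt2)\|A\|\rho/\sigma_0 .
$$
Since $[\hat x;\hat v]\in Z$ and $(1+\sqrt2)^2<6$, we get $\operatorname{dist}_D^2(w,Z)\le7\rho^2/\sigma_0^2$, as claimed. The right-hand side of (6) is therefore at most
$$
36\big(3+\tfrac73\big)\sqrt d/\sigma_0=192\sqrt d/\sigma_0 .
$$

It remains to bound $\|U\|$. Repeated bisection of the index set writes the strictly upper triangular part of $AA^T$ as a sum of $\lceil\log_2m\rceil$ matrices. Each of these consists of blocks occupying disjoint rows and columns. Every such block is an off-diagonal block of a principal submatrix $M$ of $AA^T$, so its norm is at most
$$
\big\|M-\tfrac12\|A\|^2I\big\|\le\tfrac12\|A\|^2 .
$$
The diagonal of $U$ also has norm at most $\frac12\|A\|^2$. Thus $2\|U\|\le(1+\lceil\log_2m\rceil)\|A\|^2$. If $A$ has nonnegative entries, then $0\le U\le AA^T$ entrywise, so $\|U\|\le\|A\|^2$.

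(ii) Here $c=d=1$, $\kappa=\|K\|$, $Z=X^*\times\{0\}$ and
$$
\Phi([x;v])=F(x)+\tfrac12\|v\|^2 .
$$
So (5) holds with $\sigma=\min\{1,\sigma_0\}$. The limit is $A^\dagger b$ by Theorem 3.1(ii). □

### 4.5. Proof of Theorem 3.4

Let $x^*$ be the projection of $x^0$ onto $X^*$, and put $R=\|x^0-x^*\|$. In every stage we use $w^*=[x^*;0]$. Let $V_j$ and $\Delta_j$ be the values of $V$ and $\Delta$ in stage $j$.

The map $I-P_C$ is nonexpansive, so $\|r(x^0)-r^*\|\le\|A\|R$. Since $\|A\|^2\le\kappa^2\le\Lambda$,
$$
V_0\le R^2+\kappa^2\|A\|^2R^2/\Lambda^2\le2R^2 .
$$

At the end of stage $j$ we have $\|x-x^*\|^2\le V_j-\Delta_j$. Halving $c$ doubles $t^*$, so the next stage starts with $v=2K^T\bar s$. In stage $j$ we have $cN=\Lambda$, and (14) gives
$$
\|v\|^2/d\le4\kappa^2\|\bar s\|^2\le\kappa^2\Delta_j/\Lambda\le\Delta_j .
$$
Therefore $V_{j+1}\le V_j\le2R^2$. Lemma 4.3, with $N=2^j>k_j/2$, now yields
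$$
F(\bar x_j)-F^*\le\frac{5\Lambda}{4N^2}\cdot2R^2\le\frac{10\Lambda R^2}{k_j^2}.\qquad\square
$$

## 5. Examples

### 5.1. A limit cycle

Consider the scalar equations $x=0$, $x=0$, $x=3$. Their least-squares solution is $1$, while unrelaxed ART ends every sweep at $3$. The limit cycle of Algorithm 1, written as $[x;u_1,u_2,u_3]$, is
$$
[1;1,2,0]\to[0;0,2,0]\to[-1;0,1,0]\to[1;0,1,2]\to[3;0,1,0]\to[2;0,2,0]\to[1;1,2,0].
$$
The steps do not become small, but both sweeps end at $x=1$.

### 5.2. The order must be reversed

**Proposition 5.1.** *Fix $c,d>0$ and an order in which each of the $2m$ sets $\mathcal P_i^\pm$ is visited once. Suppose that, for all systems of $m$ equations with rows of norm one, the $x$-component of every fixed point of the resulting map is a least-squares solution. Then the sequence of row indices is a palindrome.*

*Proof.* If every two indices occur in the nested pattern $ijji$, the sequence is a palindrome. Otherwise some pair occurs as $iijj$ or as $ijij$. Take $a_i=a_j$ and $b_i\ne b_j$, and take the other rows orthonormal and orthogonal to $a_i$. The other rows decouple, leaving two equations in a scalar unknown $x$.

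At a fixed point, the two visits to $i$ use the same value $t$, and the two visits to $j$ use $-t$. By (10), the value of $x\pm u_i$ at the midpoint of a step on index $i$ is $b_i+ct$. Both visits to $i$ have the same midpoint value of $u_i$, which cancels when the two relations are added. The same holds for $j$. We obtain
$$
x-\theta t=b_i+ct,\qquad x-\theta t=b_j-ct,
$$
with $\theta=1$ for $iijj$ and $\theta=\frac12$ for $ijij$. The remaining two relations determine $u_i$ and $u_j$, so a fixed point exists. It has $t=(b_j-b_i)/(2c)\ne0$ and $x=\frac12(b_i+b_j)+\theta t$. This is not the least-squares solution. □

### 5.3. Constant overrelaxation of ART need not accelerate

**Proposition 5.2.** *For $0<\sigma_0\le\frac12$, there is a nonsingular $3\times3$ system with rows of norm one and smallest singular value $\sigma_0$ with the following property. For every order of the rows and every $\omega\in(0,2)$, the iteration matrix of an ART sweep has spectral radius at least $1-10\sigma_0^2$.*

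*Proof.* Take three unit rows with mutual inner products $\rho=1-\sigma_0^2\ge\frac34$. The eigenvalues of $AA^T$ are $\sigma_0^2$, $\sigma_0^2$ and $1+2\rho$, and all orders give the same matrix $AA^T$.

Let $E$ be the strictly lower triangular matrix of ones. The iteration matrix is similar to $I-H$, where $H=(\omega^{-1}I+\rho E)^{-1}AA^T$. Since $E^3=0$, a direct computation gives
$$
\frac{\operatorname{tr}H}{\det H}=\frac{3\omega^{-2}-3\rho^2\omega^{-1}+\rho^3}{\sigma_0^4(1+2\rho)}\ge\frac{\rho^3-\frac34\rho^4}{3\sigma_0^4}\ge\frac{\rho^3}{12\sigma_0^4}.
$$
The left-hand side is the sum of the reciprocals of the three pairwise products of the eigenvalues of $H$. Hence some eigenvalue of $H$ has modulus at most $6\rho^{-3/2}\sigma_0^2\le10\sigma_0^2$. □

As $\sigma_0\to0$, ART thus needs at least of the order of $\sigma_0^{-2}$ sweeps per fixed reduction of the worst-case error, whatever constant relaxation is used. On the same systems, Corollary 3.3(i) with $d=6$ gives $O(\sigma_0^{-1})$ sweeps for MOP.

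**Conclusions.** Sequential projections can solve inconsistent problems exactly, without vanishing relaxation, column access or inner iterations. The cost is one auxiliary variable per constraint, which is a scalar for a linear equation or inequality. If a least-squares solution exists, convergence needs no spectral information. The accelerated linear rate does require an estimate of the growth constant, and we leave open how to choose $c$ adaptively. The results are theoretical, and the performance of the method on tomographic data remains to be tested.
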